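# Exact Recovery by Double Regularisation in Neural Networks with Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRFit trains a classifier on mislabelled data by combining a ridge penalty with entropy-penalised observation weights. It is known to undo the noise for logistic regression on two Gaussian classes, given infinite data and a hyperparameter tuned to the noise rate. We prove recovery theorems for kernel machines and ReLU networks, under unknown noise that may depend on the covariates. They describe the critical points of the non-convex training objective, not only its global minimum.

Suppose that the two classes are connected compact sets which the model can separate. Then, for large samples, every critical point that is no worse than the zero network classifies both sets without error and identifies every mislabelled observation. For linear and two-layer models it is asymptotically a maximum margin classifier of the clean classes, whatever the noise. Under an isoperimetric inequality on each class we obtain a version with polynomial sample size, in which the classes may touch or overlap. The noise rate may be anything below the frequency of the rarer observed label, and this threshold is sharp for statistical query algorithms. With any number of equally likely classes, a gradient descent procedure tolerates instance-dependent noise of every rate below 1/3.

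**Keywords:** Mislabelled data, Massart noise, DRFit, Observation weights, Loss landscape, Isoperimetry, Maximum margin.

## 1 Introduction

A flexible classifier trained to convergence will usually fit its mislabelled examples. Early stopping prevents this for tightly clustered data (Li et al., 2020), but then the model in use is not a solution of the stated training problem. One would like an objective whose solutions are themselves unaffected by the noise, and for this to hold at whichever solution training happens to find.

Zetterqvist, Jörnsten and Jonasson (2021) proposed DRFit for this purpose. Their experiments show resistance to overfitting, accurate detection of wrong labels and little dependence on initialisation. Their exact recovery theorem concerns the population optimum of logistic regression on two mirror-image Gaussian classes, with uniform noise and no ridge penalty. It leaves open what happens for neural networks, what the two penalties achieve together, and whether the noise may depend on the covariates.

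Earlier work gives partial answers. Convex losses can be defeated even by uniform noise (Long and Servedio, 2010). Symmetric losses have noise-tolerant global minimisers (Ghosh et al., 2015), and class-balanced versions handle class-dependent noise (Charoenphakdee et al., 2019; Liu and Guo, 2020). These results do not describe the other critical points.

Bounded instance-dependent noise is known in learning theory as Massart noise. For halfspaces under arbitrary distributions, efficient algorithms attain an error equal to the noise bound (Diakonikolas et al., 2019; Chandrasekaran et al., 2024). This does not recover the clean classifier, and statistical query algorithms cannot do better (Nasser and Tiegel, 2022). The closest result to ours is that of Diakonikolas et al. (2020). They show that the stationary points of a sigmoid loss recover a homogeneous halfspace, at any noise rate below 1/2, when all two-dimensional marginals have well-behaved densities. Mei et al. (2018) study non-convex landscapes for well-specified linear models.

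A third line of work assumes that each class is well connected (Balcan et al., 2004). Wei et al. (2021) use this to show that self-training corrects wrong pseudolabels. Their results concern global minimisers of an objective that explicitly penalises sensitivity to input perturbations.

In this paper we show that, on connected classes, double regularisation has no harmful critical points apart from failures that are visible in the training objective. We prove:

- exact recovery of the clean classifier and of the set of wrong labels (Theorem 4);
- a finite-sample version, with no explicit dependence on dimension or width (Theorem 7);
- polynomial-time training on fixed features, for two or more classes (Proposition 8 and Theorem 9);
- that neither the noise threshold nor connectivity can be dropped (Proposition 10).

The two penalties play different parts. The weights make the gradient a sum over the points on which the network is undecided. On average, all these points pull in the direction of the clean classifier, so at a critical point there are very few of them. The ridge penalty limits how quickly the network can pass from one decision to the other. A decision boundary running through a connected class would therefore leave too many points undecided.

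## 2 Methods

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^r\times\{-1,1\}$. Here $Y$ is the observed label, and $y^*(x)$ denotes the correct classification of $x$. We write $\hat{\mathbb E}$ for sample averages, $\bar y=\hat{\mathbb E}[Y]$ and $C_k=\{i:y_i=k\}$. The vector $x$ may be a raw input or a vector of fixed features, and a constant coordinate provides intercepts.

The model gives label 1 the probability $\sigma(f(x))$, where $\sigma(t)=1/(1+e^{-t})$ and $f=f_\theta=f^{\rm s}+f^{\rm d}$. The *shallow branch* has depth $\ell\in\{1,2\}$:
$$f^{\rm s}(x)=v^Tx\quad(\ell=1),\qquad f^{\rm s}(x)=\sum_{j=1}^N a_j(u_j^Tx)_+\quad(\ell=2).$$
The optional *deep branch* $f^{\rm d}$ is a ReLU network of any depth $L\ge2$, with weight matrices $W_1,\dots,W_L$ of any widths and no further biases. When it is absent we put $L=\ell$. All weights are trained, and matrix norms are Frobenius norms. For the purely linear model, $\mathbb R^r$ may be replaced by a separable Hilbert space, which covers kernel machines.

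Let $\mathcal G$ be the unit ball of the shallow model. It consists of the functions with $\|v\|\le1$ if $\ell=1$, and of the networks of any width with $\sum_j|a_j|\|u_j\|\le1$ if $\ell=2$. Define the *size* $S$ of $\theta$ by
$$S^2=\|v\|^2+\max_l\|W_l\|^2\qquad\text{or}\qquad S^2=\tfrac12\sum_j(a_j^2+\|u_j\|^2)+\max_l\|W_l\|^2,$$
omitting the last term when there is no deep branch. Then $f^{\rm s}\in S^\ell\mathcal G$, and the two branches have Lipschitz constants at most $S^\ell$ and $S^L$.

The noise enters through $m(x)=\mathbb E[Y\mid X=x]-\mathbb E[Y]$, which satisfies $|m|\le2$. Our basic condition is that, for some $\zeta>0$,
$$y^*(X)\,m(X)\ge\zeta\quad\text{almost surely.}\tag{1}$$
In words, each point is more likely to receive its correct label than a random point is to receive that label. Two cases are of particular interest.

- If labels are flipped with class-dependent probabilities $q_+$ and $q_-$, then (1) holds whenever $q_++q_-<1$.
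- Suppose that the label of $x$ is flipped with an arbitrary probability $q(x)\le q$, and let $p=\min_k\mathbb P(Y=k)$. If $q<p$, then (1) holds with $\zeta=2(p-q)$. For balanced observed labels this allows every $q<1/2$.

DRFit minimises, over $\theta$ and positive weights $\omega$,
$$\frac1n\sum_{i=1}^n\Big[-\omega_i\log\sigma(y_if(x_i))+\alpha\,\mathrm{pen}_i(\omega_i)\Big]+\frac\lambda2\|\theta\|^2.\tag{2}$$
Throughout, $0<\lambda\le1$.

## 3 Choice of weight regularisation function

We use the entropy penalty with a reference weight for each label:
$$\mathrm{pen}_i(\omega)=\omega\log(\omega/\beta_{y_i})-\omega,\qquad\beta_k=1-k\bar y,\qquad\alpha=1.$$
Since $\beta_k$ is proportional to $1/|C_k|$, this balances the two labels. It requires no knowledge of the noise. Zetterqvist et al. instead fix the sum of the weights within each label, and Corollary 5 treats that version.

**Proposition 1.** *Suppose that both labels occur. For fixed $\theta$, the optimal weights are $\omega_i=\beta_{y_i}\sigma(y_if(x_i))$. With these weights, (2) equals, up to a constant,*
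$$H(\theta)=-J(\theta)+\frac\lambda2\|\theta\|^2,\qquad J(\theta)=\hat{\mathbb E}\big[(Y-\bar y)\sigma(f(X))\big].\tag{3}$$

**Proof.** The $i$th summand of (2) is strictly convex in $\omega_i$. Its derivative vanishes at the stated value, where the summand equals $-\omega_i$. Now use $\sigma(yt)=\frac12+y(\sigma(t)-\frac12)$ and $y\beta_y=y-\bar y$. ∎

Thus $J$ is the sample covariance between label and prediction, and $H(0)=0$. The derivative of $J$ when $f$ is perturbed in the direction of a function $u$ is
$$D(u)=\hat{\mathbb E}\big[(Y-\bar y)\,\sigma'(f(X))\,u(X)\big].$$
The factor $\sigma'(f)$ does not depend on the label. This is the reason for taking $\alpha=1$.

**Definition.** For $\ell=1$, we call $\theta$ *critical* if $H$ has a gradient, or Clarke subgradient, of norm at most $\lambda$ at $\theta$. For $\ell=2$, we call $\theta$ *critical* if one of the following holds.

- It is a local minimum of $H$ with an unused unit, that is, $(a_j,u_j)=0$ for some $j$.
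- The width satisfies $N>n$, and $\theta$ is the bottom of a valley: no continuous path from $\theta$ along which $H$ is non-increasing reaches a smaller value.

In particular, all global minimisers are critical if $\ell=1$ or $N>n$.

## 4 Theoretical results

We first derive two inequalities that hold at every critical point and transfer them from the sample to the population. We then prove exact recovery for a fixed distribution, and finally the quantitative theorem. We always assume:

(i) $\mathbb E\|X\|^4\le R^4$, where $R\ge1$.

We use the elementary bounds $\frac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}$, $|\sigma''|\le\sigma'\le\frac14$ and $|t|\sigma'(t)\le\frac14$.

**Proposition 2.** *At every critical point, and for every $g\in\mathcal G$,*
$$\lambda S(S-1)\le D(f),\qquad D(g)\le\lambda(S+1)^{2-\ell}.\tag{4}$$
*In particular, $S\le2\lambda^{-1/2}$.*

**Proof.** Let $\ell=1$. The deep branch is positively homogeneous of degree one in each $W_l$. Hence, wherever $H$ is differentiable, its gradient $\xi$ satisfies
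$$\xi_v=\lambda v-\hat{\mathbb E}[(Y-\bar y)\sigma'(f)X],\qquad\langle\xi_{W_l},W_l\rangle=\lambda\|W_l\|^2-D(f^{\rm d}).$$
These identities are preserved by limits and convex combinations, so they hold for every Clarke subgradient. Take one with $\|\xi\|\le\lambda$, and let $W_l$ have the largest norm. Then
$$\lambda S^2-D(f)=\langle\xi_v,v\rangle+\langle\xi_{W_l},W_l\rangle\le\lambda S.$$
The first identity also gives $D(g)\le\lambda\|v\|+\lambda$.

Let $\ell=2$. The objective is smooth along the rescaling of any single layer, so its derivative along that curve vanishes. This gives
$$\lambda\sum_ja_j^2=\lambda\sum_j\|u_j\|^2=D(f^{\rm s}),\qquad\lambda\|W_l\|^2=D(f^{\rm d}),$$
and hence $\lambda S^2=D(f)$.

Suppose that some unit is unused. Replace it by $\sqrt t\,(\pm1,u)$, where $\|u\|=1$. The right derivative of $H$ at $t=0$ is $\lambda\mp D((u^T\cdot)_+)$, and it must be non-negative. By linearity, $D(g)\le\lambda$ on $\mathcal G$.

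At the bottom of a valley with $N>n$, we create an unused unit as in Haeffele and Vidal (2017). There is a vector $c\ne0$ with $\sum_jc_ja_j(u_j^Tx_i)_+=0$ for all $i$. Multiply each $(a_j,u_j)$ by $\sqrt{1+tc_j}$. The outputs on the sample do not change. The penalty is affine in $t$, and it is constant because $H$ cannot decrease. Move $t$ until the first factor vanishes. The new point is again the bottom of a valley, it has an unused unit, and it has the same functional $D$.

The last claim follows from $D(f)\le\frac12$. ∎

Fix $g\in\mathcal G$. Let $\Delta$ be the supremum of
$$\big|(\hat{\mathbb E}-\mathbb E)[\chi\,\phi(f(X))]\big|$$
over all networks of size at most $2\lambda^{-1/2}$, all $\chi\in\{1,Y,y^*(X),g(X),Yg(X)\}$, and the three functions $\phi(t)=\sigma(t),\ \sigma'(t),\ t\sigma'(t)$.

**Proposition 3.** *We have $\mathbb E\Delta\le C_LR^2\lambda^{-L/2}n^{-1/2}$, where $C_L$ depends only on $L$.*

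**Proof.** Fix $\chi$ and $\phi$, and symmetrise with independent random signs $\varepsilon_i$. The constant $\phi(0)$ contributes $O(R/\sqrt n)$. Each $\phi$ is 1-Lipschitz. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the remainder is at most a constant times
$$\frac1n\,\mathbb E\sup_f\Big|\sum_i\varepsilon_i|\chi_i|f(x_i)\Big|=\frac1n\,\mathbb E\sup_f\Big|\sum_i\varepsilon_if(z_i)\Big|,\qquad z_i=|\chi_i|x_i.$$
For ReLU networks of depth $k$ whose layers have norm at most $B$, the expectation of this supremum over the signs is at most
$$\big(\sqrt{2k\log2}+1\big)B^k\Big(\sum_i\|z_i\|^2\Big)^{1/2}$$
(Golowich et al., 2018, Theorem 1). Apply this to each branch, use $\mathbb E\|z_i\|^2\le R^4$, and sum over the choices of $\chi$ and $\phi$. ∎

Taking $f=0$ shows that $|\bar y-\mathbb EY|\le2\Delta$. Hence, at every critical point and for $u\in\{f,g\}$,
$$\big|D(u)-\mathbb E[m\,\sigma'(f)\,u]\big|\le4R\Delta,\qquad\big|J-\mathbb E[m\,\sigma(f)]\big|\le4R\Delta.\tag{5}$$
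Splitting according to whether $|f|\le t$ then gives, for every $t\ge1$,
$$D(f)\le t\,\mathbb E\big[|m|\sigma'(f)\big]+2te^{-t}+4R\Delta.\tag{6}$$

For exact recovery, suppose that the support $\Omega$ of $X$ is the union of two disjoint compact sets $\Omega_\pm$, with $y^*=\pm1$ on $\Omega_\pm$. The maximum margin of the clean classes is
$$\gamma_*=\sup_{g\in\mathcal G}\,\min_{x\in\Omega}y^*(x)g(x).$$
If $\ell=2$ and $x$ has a constant coordinate, then $\gamma_*>0$ always holds, by universal approximation (Leshno et al., 1993). Put $\psi(s)=\inf_{x\in\Omega}\mathbb P(\|X-x\|\le s)$. By compactness, $\psi(s)>0$ for every $s>0$.

**Theorem 4.** *Assume that $\Omega_+$ and $\Omega_-$ are connected, that $\gamma_*>0$, and that the noise satisfies (1). If there is a deep branch, assume also that $\psi(s)\ge s^d$ for some $d$ and all small $s$. Let $n\to\infty$ and $\lambda\to0$ with $n\lambda^{L+2}\to\infty$, and put $T=\log(1/\lambda)$.*

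*Then, for every $\epsilon\in(0,1)$, with probability tending to one, every critical point with $H(\theta)\le H(0)$ satisfies*
$$y^*(x)f(x)\ge(1-\epsilon)T\ \text{ for all }x\in\Omega,\qquad S^\ell\le(1+\epsilon)T/\gamma_*.\tag{7}$$
*Consequently:*

*(a) The sign of $f$ equals $y^*$ on all of $\Omega$.*

*(b) Every mislabelled observation has $\omega_i/\beta_{y_i}\le\lambda^{1-\epsilon}$, and every other observation has $\omega_i/\beta_{y_i}\ge1-\lambda^{1-\epsilon}$.*

*(c) Without a deep branch, the margin of $f/S^\ell\in\mathcal G$ on the clean classes tends to $\gamma_*$. In the linear model, $v/T$ tends to the clean hard-margin solution*
$$v^*=\operatorname{argmin}\{\|v\|:\ y^*(x)\,v^Tx\ge1\text{ on }\Omega\}.$$

**Proof.** Choose $g=g_n\in\mathcal G$ with margin tending to $\gamma_*$. By Proposition 3, we may work on events of probability tending to one on which $\Delta=o(\lambda)$. All estimates below are uniform over critical points.

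*The network is small.* Put $b=\mathbb E[|m|\sigma'(f)]$. By (1), $mg\ge(\gamma_*-o(1))|m|$. So (4) and (5) give
$$b\le(1+o(1))\,\lambda(S+1)^{2-\ell}/\gamma_*.\tag{8}$$
Apply (6) with $t=T+\log T$, for which $te^{-t}=O(\lambda)$. Together with (4) and (8), this yields
$$S(S-1)\le(1+o(1))\,T(S+1)^{2-\ell}/\gamma_*.$$
For both values of $\ell$, it follows that $S^\ell\le(1+o(1))T/\gamma_*$.

*The network is decided on all of $\Omega$.* By (1) and (8), $\mathbb E[\sigma'(f)]\le b/\zeta=O(\lambda T)$. Let $M$ be the Lipschitz constant of $f$. For $x\in\Omega$ and $s>0$, we have $\mathbb E[\sigma'(f)]\ge\frac14\psi(s)e^{-|f(x)|-Ms}$. Therefore
$$|f(x)|\ge T-\log T-Ms-\log(1/\psi(s))-O(1).$$
Without a deep branch, $M=O(T)$, and we take $s$ fixed but arbitrarily small. With a deep branch, $M=O(T^L)$, and we take $s=T^{-L}$. In both cases $|f|\ge(1-o(1))T$ on $\Omega$. Since $|f(x)|\le(S^\ell+S^L)\|x\|$, this also shows that $S\to\infty$.

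*The decisions are correct.* By connectedness, $j=\mathbf 1\{f>0\}$ is constant on each of $\Omega_+$ and $\Omega_-$. Since $|\sigma(f)-j|\le2\sigma'(f)$, (8) gives
$$J\le\hat{\mathbb E}[(Y-\bar y)j]+4\hat{\mathbb E}[\sigma'(f)]\le\hat{\mathbb E}[(Y-\bar y)j]+O(\lambda S).$$
If $j$ is constant on $\Omega$, the first term is zero. If $j$ is the indicator of $\Omega_-$, the first term converges in probability to $\mathbb E[m\mathbf 1_{\Omega_-}]<0$. In these cases $H\ge\lambda S^2/2-O(\lambda S)>0$, contrary to assumption. Thus $j$ is the indicator of $\Omega_+$, and (7) follows.

Parts (a) and (b) follow from (7) and Proposition 1, and the margin statement in (c) follows by division. Finally, $\|v^*\|=1/\gamma_*$, and $v'=v/((1-\epsilon)T)$ lies in the closed convex set of which $v^*$ is the point of least norm. Hence $\|v'-v^*\|^2\le\|v'\|^2-\|v^*\|^2$, which tends to zero with $\epsilon$. ∎

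**Remark.** The limits in (c) do not involve the noise, so they are the same as for clean labels. On clean separable data, weakly regularised global minimisers of the logistic loss are known to maximise the margin (Rosset et al., 2003; Wei et al., 2019). Theorem 4 reaches the clean maximum margin from noisy labels. Some ridge penalty is needed: for $\lambda=0$ and a model that can interpolate the sample, the infimum of $H$ is approached only by fitting every wrong label.

The same proof applies to the objective with fixed weight sums. For $\alpha=1$ and class factors $\rho_k=1$, the objective of Zetterqvist et al. is, up to normalisation,
$$H_{\rm c}(\theta)=-\sum_{k=\pm1}\frac{|C_k|}{n}\log(2t_k)+\frac\lambda2\|\theta\|^2,\qquad t_k=\frac1{|C_k|}\sum_{i\in C_k}\sigma(y_if(x_i)).$$

**Corollary 5.** *Suppose that each label is flipped with probability at most $q<1/(1+2^{1/p})$, which for balanced observed labels means $q<1/5$. Then Theorem 4 holds with $H_{\rm c}$ in place of $H$ and $1/t_k$ in place of $\beta_k$.*

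**Proof.** Let $\hat p=\min_k|C_k|/n$, which tends to $p$. If $H_{\rm c}(\theta)\le H_{\rm c}(0)=0$, then $2^{-1/\hat p}\le t_k\le1$ for both $k$. The derivative of the data term in direction $u$ is $-\beta\,\hat{\mathbb E}[(Y-\tau)\sigma'(f)u]$, where
$$\beta=\frac12\Big(\frac1{t_1}+\frac1{t_{-1}}\Big)\in[1,2^{1/\hat p}],\qquad\tau=\frac{t_1-t_{-1}}{t_1+t_{-1}},\qquad|\tau|\le1-\frac2{1+2^{1/\hat p}}.$$
So $y^*(X)(\mathbb E[Y\mid X]-\tau)\ge1-2q-|\tau|$ is bounded away from zero.

Replace $\bar y$ and $\mathbb EY$ by $\tau$, and $\lambda$ by $\lambda/\beta$. Proposition 2 is unchanged. After enlarging the size bound in $\Delta$ by a constant factor, (5) and (6) hold uniformly in $\tau$. The first two steps of the proof of Theorem 4 therefore apply.

For the third step, a constant $j$ would make one $t_k$ tend to zero. A reversed $j$ would give $\sum_k|C_k|t_k/n\le q+o(1)<\frac12$, and so $H_{\rm c}>0$ by Jensen's inequality. Both are excluded. ∎

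In high dimension $\psi$ can be exponentially small, and Theorem 4 may then require a very large sample. We now replace connectedness by a quantitative condition. A probability measure $\nu$ has *Cheeger constant at least $h$* if
$$h\inf_{c\in\mathbb R}\int|u-c|\,d\nu\le\int|\nabla u|\,d\nu$$
for every bounded Lipschitz $u$, where $|\nabla u|$ is the local Lipschitz constant.

**Proposition 6.** *For such a measure and every Lipschitz $u$ with values in $[0,1]$,*
$$\min_{j\in\{0,1\}}\int|u-j|\,d\nu\le2\int u(1-u)\,d\nu+\frac2h\int|\nabla u|\,d\nu.$$

**Proof.** Let $c\in[0,1]$ attain the infimum. By symmetry, assume that $c\le\frac12$. Then $u^2\le uc+|u-c|\le u/2+|u-c|$. Since $u=u(1-u)+u^2$, we get $u/2\le u(1-u)+|u-c|$. Integrate. ∎

The following assumptions replace those of Theorem 4. They allow the classes to touch, and the labels to become uninformative near the decision boundary. Let $\kappa>0$ and $\gamma,h\in(0,1]$.

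(ii) We have $y^*=\operatorname{sign}g$ for some $g\in\mathcal G$, and there is a function $w\ge0$ with
$$m(X)g(X)\ge w(X)\ \text{ almost surely},\qquad\mathbb P(w(X)\le t)\le(t/\gamma)^\kappa\ \text{ for all }t>0.$$

(iii) For $k=\pm1$, the probability measure proportional to $w(x)\mathbf 1\{y^*(x)=k\}\,\mathbb P(X\in dx)$ has Cheeger constant at least $h$.

**Theorem 7.** *Assume (i)–(iii) and $L<\ell(\kappa+1)$; the latter always holds without a deep branch. Put*
$$c=\frac{\kappa}{\kappa+1}\cdot\frac{\ell(\kappa+1)-L}{2+\ell\kappa},\qquad A=\Big(\frac{2R\log(e/\lambda)}{\gamma h}\Big)^{C},$$
*where $C$ is a sufficiently large constant depending only on $\kappa$ and $L$. If $n\ge\delta^{-2}\lambda^{-L-2}$, then with probability at least $1-\delta$, every critical point with $J(\theta)>A\lambda^c$ satisfies*
$$\mathbb P\big(y^*(X)f(X)\le0\big)\le A\lambda^c,\qquad\frac1n\sum_{i=1}^n\Big|\frac{\omega_i}{\beta_{y_i}}-\mathbf 1\{y_i=y^*(x_i)\}\Big|\le A\lambda^c.$$

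Thus a critical point either does essentially no better than chance on its own training labels, or it is nearly perfect on the clean ones.

**Proof.** We write $\lesssim$ for inequality up to a factor of the same form as $A$. By Proposition 3 and Markov's inequality, $\Delta\le C_LR^2\lambda$ with probability at least $1-\delta$. We work on this event.

Put $\bar\kappa=\kappa/(\kappa+1)$. If $0\le u\le1$, then (ii) gives $\mathbb Eu\le(t/\gamma)^\kappa+\mathbb E[wu]/t$ for every $t>0$. Choosing $t$ to make the two terms equal, we obtain
$$\mathbb Eu\le2\big(\mathbb E[wu]/\gamma\big)^{\bar\kappa}.\tag{9}$$

Let $S_1=S+1$ and $B=\mathbb E[w\,\sigma'(f)]$. By (ii), (5) and (4),
$$B\le\mathbb E[m\,\sigma'(f)\,g]\le D(g)+4R\Delta\lesssim\lambda S_1^{2-\ell}.$$
Next, $S_1^2\le2S(S-1)+5$. Using (4), then (6) with $t=\log(e/\lambda)$, and then (9), we find
$$\lambda S_1^2\lesssim\lambda+\mathbb E[\sigma'(f)]\lesssim\big(\lambda S_1^{2-\ell}\big)^{\bar\kappa}.$$
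This rearranges to $S_1\lesssim\lambda^{-1/(2+\ell\kappa)}$. The Lipschitz constant $M$ of $f$ is at most $2S_1^L$, so
$$(1+M)B\lesssim\lambda S_1^{L+2-\ell}\lesssim\lambda^{c/\bar\kappa}.\tag{10}$$
We have not yet used (iii).

Apply Proposition 6 to $u=\sigma(f)$ and each measure in (iii). Here $u(1-u)=\sigma'(f)$ and $|\nabla u|\le M\sigma'(f)$. We obtain a function $j$ with values in $\{0,1\}$, constant on each class, such that
$$\mathbb E\big[w\,|\sigma(f)-j|\big]\le2(1+M/h)B.$$
By (9) and (10), $\mathbb E|\sigma(f)-j|\lesssim\lambda^c$.

If $j$ is constant or equals $\mathbf 1\{y^*=-1\}$, then $\mathbb E[mj]\le0$. In that case (5) gives $J\lesssim\lambda^c$, which is excluded when $C$ is large enough.

Hence $j=\mathbf 1\{y^*=1\}$, and $\mathbb E[\sigma(-y^*f)]\lesssim\lambda^c$. The misclassification probability is at most twice this expectation. By Proposition 1, the average in the second claim equals $\hat{\mathbb E}[\sigma(-y^*f)]$. Since $\sigma(-y^*f)=\frac12(1+y^*)-y^*\sigma(f)$, this average is within $2\Delta$ of its population value. ∎

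Every log-concave probability measure $\nu$ has Cheeger constant at least $c_0(\int\|x\|^2d\nu)^{-1/2}$, with $c_0$ universal (Kannan et al., 1995; Bobkov, 1999). Directly from the definition, a $\Lambda$-Lipschitz map reduces the constant by a factor of at most $\Lambda$. The same holds for a change of density whose largest and smallest values have ratio $\Lambda$. Theorem 7 therefore includes the following cases.

- **Separated classes.** Suppose that (1) holds and $y^*g\ge\gamma_0>0$. Take $w$ to be the constant $\zeta\gamma_0$. Then (ii) holds for every $\kappa$, so every depth $L$ and every exponent $c<1$ are allowed. Condition (iii) concerns the class distributions themselves. It holds if each class is the output of a Lipschitz generative network with Gaussian input.

- **Touching classes.** Suppose that $X$ is log-concave, $g$ is affine and (1) holds. Take $w=\zeta|g|$ and $\kappa=1$. The measures in (iii) are log-concave.

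- **The Gaussian model of Zetterqvist et al.** Let the classes be $N(\pm\mu,\Sigma)$, equally likely, with $q_++q_-<1$. Put $t=\mu^T\Sigma^{-1}x$, and let $y^*=\operatorname{sign}t$ be the Bayes rule. Then $m=(1-q_+-q_-)\tanh t$. Take $g\propto t$, $w=mg$ and $\kappa=\frac12$. The measures in (iii) have densities proportional to $t\sinh(t)\,e^{-x^T\Sigma^{-1}x/2}$ on a halfspace, and these are log-concave. So two-layer networks recover the Bayes rule in this model, without tuning $\alpha$.

## 5 Numerical solver for DRFit

In this section the model is linear in the features, with no deep branch, and $\kappa$ is fixed. We run gradient descent on $H$ from $v=0$ with step size $1/\Lambda$, where $\Lambda=1+\hat{\mathbb E}\|X\|^2$. After at least one step, we stop as soon as $\|\nabla H\|\le\lambda$. Any smaller tolerance gives the same statistical guarantee, so this is a convergence criterion and not early stopping.

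**Proposition 8.** *Assume (i) and (ii). There are $J_0,\lambda_0>0$, inverse polynomial in $R$, $1/\gamma$ and $1/\delta$, with the following property. If $\lambda\le\lambda_0$ and $n\ge\delta^{-2}\lambda^{-3}$, then with probability at least $1-2\delta$, gradient descent stops after $O(R^2/(\delta\lambda^2))$ steps at a critical point with $J\ge J_0$.*

*If (iii) also holds, it reaches clean error $\epsilon$ with a number of observations and steps polynomial in $R,1/\gamma,1/h,1/\epsilon,1/\delta$.*

**Proof.** With the stated probability, $\Lambda\le1+R^2/\delta$ and $\Delta\le C_1R^2\lambda$. The Hessian of $H$ has norm at most $\Lambda$, so each step lowers $H$ by at least $\|\nabla H\|^2/(2\Lambda)$. Since $H(0)=0$ and $H\ge-1$, the bound on the number of steps follows.

By (5), and by (9) with $u=1$,
$$\|\nabla H(0)\|\ge\tfrac14\mathbb Ew-4R\Delta\ge2^{-4-1/\kappa}\gamma$$
when $\lambda_0$ is small enough. At all later iterates, $J\ge-H\ge\|\nabla H(0)\|^2/(2\Lambda)$. This gives $J_0$. For the last claim, choose $\lambda$ with $A\lambda^c<\min(J_0,\epsilon)$ and apply Theorem 7. ∎

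Now let there be $K$ classes, so that $Y$ and $y^*$ take values in $\{1,\dots,K\}$. Since DRFit does not cut through a class, it can be used to split the classes recursively. A *cell* is a function $u$ with values in $[0,1]$. To sample from it, draw a fresh observation $(X,Y)$ and keep it with probability $u(X)$.

**Algorithm 1.** Start with the single cell $u=1$, and repeat the following $K-1$ times.

1. Estimate the label frequencies in each cell. Select the cell $u$ whose largest frequency is smallest.
2. Order the labels by decreasing frequency in $u$. Let $I$ be the shortest initial segment with total frequency at least $1/3$.
3. On a sample from $u$, use gradient descent to fit $f$ to the binary label that indicates whether $Y\in I$.
4. Replace $u$ by the two cells $u\,\sigma(f)$ and $u\,\sigma(-f)$.

Classify $x$ by the most frequent label of the cell that is largest at $x$.

**Theorem 9.** *Let $\|X\|\le R$, and let the class probabilities lie in $[\pi_{\min},\pi_{\max}]$. Suppose that each class distribution has Cheeger constant at least $h$, and that each non-trivial union of classes is separated from its complement with margin $\gamma$ by a linear function of unit norm. Let the noise be arbitrary, subject to*
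$$\mathbb P(Y\ne y^*(X)\mid X)\le q<q^*:=\frac{\pi_{\min}}{\pi_{\max}+2\pi_{\min}}.$$
*Then Algorithm 1 attains clean error at most $\epsilon$ with probability at least $1-\delta$. The numbers of observations and steps are polynomial in $R$ and the reciprocals of $\gamma,h,\pi_{\min},q^*-q,\epsilon,\delta$. For equally likely classes, $q^*=1/3$ for every $K$.*

**Proof.** Put $\zeta=(q^*-q)/5$. Consider a round whose binary problem satisfies (1) with this $\zeta$. Then (ii) holds with a constant $w$ and $\kappa=1$. Write $\mathbb E_u$ for expectation in the cell. Proposition 8, (5) and (10) do not require (iii), and they give
$$(1+M)\,\mathbb E_u[\sigma'(f)]\le\tau,\qquad\mathbb E_u[\sigma(\pm f)]\ge J_0/4.\tag{11}$$
For the second bound we used $\mathbb E_u[m\sigma(f)]\le2\min_\pm\mathbb E_u[\sigma(\pm f)]$. The number $J_0$ does not depend on $\lambda$. The number $\tau$ can be made smaller than any prescribed inverse polynomial by taking $\lambda$ polynomially small. We choose the sample sizes so that all rounds and all frequency estimates succeed with probability at least $1-\delta$.

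Define $\mathcal I(u)=\mathbb E[u(1-u)+|\nabla u|]$. The product rule and the identity
$$u\sigma(1-u\sigma)=\sigma u(1-u)+u^2\sigma(1-\sigma)$$
show that (11) implies $\mathcal I(u\,\sigma(\pm f))\le\mathcal I(u)+\tau$.

We prove by induction that after $k$ rounds every cell has $\mathcal I(u)\le k\tau$ and $\mathbb Eu\ge\pi_{\min}J_0/8$. Assume this for some $k$. By Proposition 6, applied to each class, every cell is within $\epsilon'=2K\tau/h$ in $L^1$ of the indicator of a union of classes. For small $\tau$ these unions are non-empty, so $\mathbb Eu\ge\pi_{\min}/2$. The cells sum to one, so the unions partition the classes as soon as $K\epsilon'<\pi_{\min}$. We may also assume that the frequency of every set of labels in a cell is within $\zeta$ both of its estimate and of its frequency in the corresponding union.

In a single class, the correct label has frequency at least $1-q$. In a union of two or more classes, every label has frequency at most
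$$1-(1-q)\frac{\pi_{\min}}{\pi_{\min}+\pi_{\max}}\le1-q^*.$$
If $k<K-1$, step 1 therefore selects a cell with at least two classes. Since $q^*\le1/3$, the estimated frequency of $I$ lies in $[1/3,\,1-q^*+2\zeta]$. So both binary labels have probability at least $q^*-3\zeta=q+2\zeta$ in the cell, while the binary noise rate is at most $q$. Thus (1) holds, and (11) completes the induction.

After $K-1$ rounds, each cell corresponds to one class and receives its correct label. A point is classified correctly whenever the cell of its class exceeds $\frac12$ there. The error is therefore at most $2K\epsilon'$, which is at most $\epsilon$ for small $\tau$. ∎

It remains to see whether the binary assumptions can be relaxed. A statistical query algorithm sees the data only through expectations of functions $\varphi(X,Y)\in[-1,1]$, each returned within a given tolerance. The next result adapts the lower bound of Diakonikolas et al. (2022) for biased halfspaces, keeping track of the label frequency.

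**Proposition 10.** *Fix $0<p<q<\frac12$ and a positive integer $k$. There are $t,\epsilon_0>0$, independent of $r$, with the following property. Consider the problems with $X\sim N(0,I_r)$, $y^*(x)=\operatorname{sign}(t-v^Tx)$ for an unknown unit vector $v$, noise rate at most $q$, and $\mathbb P(Y=-1)=p$. Any statistical query algorithm with tolerance $3r^{-k}$ that attains clean error $\epsilon_0$ on all these problems, with probability $2/3$, needs $\exp(\Omega(\sqrt r))$ queries.*

**Proof.** Let
$$b(z)=(1-p)\mathbf 1\{z>t\}-Q(z)\mathbf 1\{|z|\le1\},$$
where $Q$ is the polynomial of degree below $8k$ that makes $b$ orthogonal to all such polynomials in $L^2(N(0,1))$. Its coefficients solve a fixed invertible linear system whose right-hand side tends to zero as $t\to\infty$. Fix $t>1$ so large that $|Q|\le\min(p,q-p)$ on $[-1,1]$. Then $\mathbb P(Y=-1\mid X=x)=p+b(v^Tx)$ defines a problem of the required kind.

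Choose $\exp(\Omega(\sqrt r))$ unit vectors with pairwise inner products at most $r^{-1/4}$ in absolute value; random vectors will do. Write $b_v=b(v^TX)$. Expansion in Hermite polynomials gives $|\mathbb E[b_vb_{v'}]|\le r^{-2k}$ for distinct $v$ and $v'$.

Answer every query as if $Y$ were independent of $X$, with $\mathbb P(Y=-1)=p$. For the vector $v$, the error in the answer is $\mathbb E[b_v(\varphi(X,-1)-\varphi(X,1))]$. If this exceeds $3r^{-k}$ in absolute value for $s$ vectors, then the Cauchy–Schwarz inequality gives
$$3sr^{-k}\le2\sqrt{s+s^2r^{-2k}},$$
so $s\le r^{2k}$. Each query thus excludes at most $r^{2k}$ vectors.

Let $\pi=\mathbb P(v^TX>t)<\frac12$. Any two targets disagree with probability $2\pi(1-\pi)-o(1)>\pi$. Hence one output is within $\epsilon_0=\pi/2$ of at most one target. Choosing $v$ uniformly from the family proves the claim. ∎

After adding an intercept, these problems have log-concave covariates and an affine target. They meet every condition of the example with touching classes except the noise condition. Since $k$ is arbitrary, the polynomial guarantee for $q<p$ cannot be extended to any $q>p$ by a statistical query algorithm.

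Connectivity is needed in the same sense. Add one known, correctly labelled atom to the class $-1$, along a new coordinate, with enough mass to balance the labels. Then (i) and (ii) hold, and that class consists of just two log-concave pieces. The atom carries no information about $v$, so the lower bound persists.

## 6 Discussion

We have shown that double regularisation can remove unknown, instance-dependent label noise for kernel machines and ReLU networks. The results give theoretical counterparts to the three empirical findings of Zetterqvist et al. Training need not be stopped early, the weights identify the wrong labels, and the outcome does not depend on the starting point unless the run fails in a way that can be read from the training objective.

The results have limits. For two-layer networks they describe critical points as defined in Section 3, and they do not bound the time needed to find one. Deep networks are covered only with a shallow branch that can itself separate the classes. The maximum margin conclusion is proved only without the deep branch. We have not optimised the exponents, and we report no experiments.

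Two questions seem the most natural next steps. One is whether the shallow branch can be replaced by ordinary residual connections. The other is whether a single softmax network, trained with class-wise normalised weights, can replace the recursion in Algorithm 1.
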